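# LYAPUNOV CONVEXITY UNDER POINTWISE CONSTRAINTS FOR MEASURES WITH ATOMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which measures with atoms keep the set $W$ of values $(\mu(S_1),\dots,\mu(S_k))$ convex when the sets $S_j$ obey pointwise constraints. Suppose that the vector measure $\mu$ has nonnegative components and that the constraints form a totally unimodular system with a constant right-hand side. Then $W$ is convex if and only if each atom is followed, in order of decreasing mass and in its own direction, by at least $D$ times its mass. Here $D$ is the largest dimension of a simplicial face of the constraint polytope. We also prove a necessary condition for arbitrary constraints. It is sufficient for three families of variable constraints: single-source paths in acyclic networks and partitions with restricted classes (both for nonnegative measures), and cardinality constraints (for all vector measures).

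2020 Mathematics Subject Classification. 28B05, 52B12, 90C48.

**1. Introduction.** Dorosiewicz [3] obtained optimality conditions for functions of $k$ measurable sets from a constrained form of Lyapunov's theorem. If $\mu$ is nonatomic and $C$ is totally unimodular, the set
$$W=\{(\mu(S_1),\dots,\mu(S_k)) : C\chi_S=\chi_U\}$$
is convex. For measures with atoms he shows that $W$ is compact and notes that it need not be connected. We ask for which measures with atoms $W$ is still convex. These are the measures for which randomized decisions produce no new values.

For one unconstrained set and a positive scalar measure, the answer goes back to Kakeya [7]: no atom may exceed the mass that follows it. For partitions and nonatomic vector measures, convexity is due to Dvoretzky, Wald, and Wolfowitz [4]. Geometric sequences of atoms lead to self-similar sets, for which the ratio $d/(d+1)$ is known to exclude holes in dimension $d$ (see [1, 12]). A single atom leads to the question of when $V+r\operatorname{conv}V$ is convex, studied by Schneider [11] and, with other convex summands, by Meyer [9]. For permutation matrices that question is settled by a theorem of Marcus and Ree [8]. The case of unrestricted partitions with a positive scalar measure is close to these results and may be folklore.

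We treat arbitrary sequences of atoms, vector measures, and constraints that vary from point to point. The difficulty is that a hole left by one atom might be filled by reassigning larger atoms, or atoms with other constraints.

Section 2 fixes the notation, and Sections 3 and 4 are preparatory. The results are in Section 5. Theorem 5.1 gives a necessary condition for arbitrary constraints. For measures with nonnegative components we obtain exact criteria for constant totally unimodular systems (Corollary 5.3), single-source acyclic networks (Corollary 5.5), and restricted partitions (Theorem 5.6). For all vector measures we obtain an exact criterion for cardinality constraints (Theorem 5.7), which gives the exact converse of the Dvoretzky–Wald–Wolfowitz theorem (Corollary 5.8). For a general totally unimodular system with a variable right-hand side we prove necessity only.

**2. Constrained ranges of a measure.** Let $(X,M)$ be a measurable space and let $\mu:M\to\mathbb R^m$ be countably additive. Let $\nu$ be its variation in the Euclidean norm. Put $f=d\mu/d\nu$, so that $|f|=1$ almost everywhere. We write $[k]=\{1,\dots,k\}$ and $z(J)=\sum_{j\in J}z_j$.

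**Definition 2.1.** A *constraint* is a measurable map $v$ from $X$ to the nonempty subsets of $\{0,1\}^k$. Its *range* is
$$W=W(v)=\Big\{\int_X f\otimes\chi_S\,d\nu : S\in M^k,\ \chi_S(x)\in v(x)\text{ for a.a. }x\Big\}.$$
The columns of the integral are $\mu(S_1),\dots,\mu(S_k)$.

**Example 2.2.** Let $C$ be totally unimodular and let $u$ be a measurable integer vector function. Suppose that the polytopes
$$P(x)=\{y\in[0,1]^k: Cy=u(x)\}\tag{2.1}$$
are nonempty. Their vertices lie in $\{0,1\}^k$, so $v(x)=P(x)\cap\{0,1\}^k$ is a constraint with $\operatorname{conv}v(x)=P(x)$. The choice $u=\chi_U$ is the setting of [3, Lemma 3.1].

Let $b_1,b_2,\dots$ be the atoms of $\nu$, a finite or infinite sequence. We order them so that the masses $a_n=\nu(b_n)$ do not increase, breaking ties in any fixed way. Both $f$ and $v$ are almost everywhere constant on each atom. Put
$$X_n=X\setminus(b_1\cup\dots\cup b_n),\qquad T_n=\{x\in X_n: f(x)=\pm f(b_n)\},\qquad r_n=\nu(T_n).$$
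We call $T_n$ the *tail* of $b_n$. It consists of the later atoms and the nonatomic mass that lie on the line spanned by $\mu(b_n)$.

Let $v_n(x)=v(x)$ where $f(x)=f(b_n)$, and let $v_n(x)=\{\mathbf 1-y:y\in v(x)\}$ where $f(x)=-f(b_n)$. Finally, put
$$Q_n=\sum_{V\subset\{0,1\}^k}\nu\{x\in T_n:v_n(x)=V\}\,\operatorname{conv}V\subset\mathbb R^k,\tag{2.2}$$
the sum being over nonempty $V$. If the components of $\mu$ are nonnegative, the minus sign does not occur and $v_n=v$. If $\mu$ is also scalar, then $T_n=X_n$.

**3. Some properties of constrained ranges.** For $E\in M$, let $\overline W(E)$ be the set of integrals $\int_E f\otimes y\,d\nu$ over measurable $y$ with $y(x)\in\operatorname{conv}v(x)$.

We use the following theorem from [4]. If $E$ contains no atoms and $\eta_1,\dots,\eta_N\ge0$ are measurable with sum $1$, then $E$ has a partition with $\mu(E_i)=\int_E\eta_i\,d\mu$ for all $i$. The set of the resulting tuples is compact and convex.

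Apply this on each of the finitely many sets where $v$ is constant. It shows that the nonatomic part of $X$ contributes the same compact convex set to $W$ and to $\overline W(X)$. Hence $W$ and the sets
$$W^{(n)}=\sum_{i\le n}\mu(b_i)\otimes v(b_i)+\overline W(X_n)$$
are compact. These sets decrease and contain $W$, and every point of $W^{(n)}$ lies within $\sqrt k\sum_{i>n}a_i$ of $W$. Since $\operatorname{conv}W^{(n)}=\overline W(X)$ for all $n$, we obtain
$$W=\bigcap_nW^{(n)},\qquad \operatorname{conv}W=\overline W(X)=W^{(0)}.\tag{3.1}$$

**Lemma 3.1.** *If $a_nv(b_n)+Q_n$ is convex for every $n$, then $W$ is convex.*

**Proof.** Up to a translation, $\overline W(X_n)$ equals $f(b_n)\otimes Q_n+\overline W(X_n\setminus T_n)$. By assumption,
$$a_nv(b_n)+Q_n=a_n\operatorname{conv}v(b_n)+Q_n.$$
Therefore $W^{(n)}=W^{(n-1)}$, and the claim follows from (3.1). □

For $\theta\in\mathbb R^k$, let $v^\theta(x)$ be the set of minimizers of $\theta\cdot y$ over $y\in v(x)$.

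**Lemma 3.2.** *Suppose that $W(v)$ is convex.*

(1) *If $\mu$ is scalar and positive, then $W(v^\theta)$ is convex for every $\theta$.*

(2) *For arbitrary $\mu$ and every $n$, the constraint $v_n$ has a convex range with respect to the scalar measure $\nu$ restricted to $\{f=\pm f(b_n)\}$.*

**Proof.** The set $W(v^\theta)$ consists of the minimizers of a linear function on $W(v)$. This proves (1).

For (2), put $e=f(b_n)$ and consider the space of $k\times m$ matrices $\Lambda$ with $\Lambda e=0$. If $f(x)\ne\pm e$ and $y\ne y'$ are in $\{0,1\}^k$, the equation $(y-y')\cdot\Lambda f(x)=0$ defines a proper subspace. By Fubini's theorem there is a $\Lambda$ for which $y\mapsto y\cdot\Lambda f(x)$ is injective on $\{0,1\}^k$ for almost every $x$ with $f(x)\ne\pm e$.

The quantity $\int\chi_S\cdot\Lambda f\,d\nu$ is a linear function on $W$. Minimizing it determines $\chi_S$ where $f\ne\pm e$ and imposes no condition elsewhere. Its set of minimizers is convex, and it is a translate of $e\otimes W_e$, where $W_e$ is the range in (2). Hence $W_e$ is convex. □

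**4. Blocking sets.** The obstructions to convexity are described by the following notion (cf. [6]).

**Definition 4.1.** A *literal* is one of the functions $y_j$ or $1-y_j$ on $\mathbb R^k$. For a set $B$ of literals, put $\ell_B=\sum_{\ell\in B}\ell$. We say that $B$ *blocks* $V\subset\{0,1\}^k$ if $\ell_B\ge1$ on $V$. It is a *minimal blocking set* if no proper subset of it blocks $V$. For any nonempty $V$, we put
$$\kappa_B(V)=\min_V\ell_B-\sum_{\ell\in B}\min_V\ell\ \ge0.$$

If $B$ is a minimal blocking set of $V$, then each $\ell\in B$ is, at some point of $V$, the only literal of $B$ that equals $1$.

For a polytope $P$, let $D(P)$ be the largest dimension of a face that is a simplex. The polytope itself counts as a face.

**Lemma 4.2.** *Let $P=\{y\in[0,1]^k:Cy=u\}$ be nonempty, with vertex set $V\subset\{0,1\}^k$. The largest size of a minimal blocking set of $V$ is $D(P)+1$.*

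**Proof.** Let $B$ be a minimal blocking set. The vertices of the face $\{\ell_B=1\}$ fall into nonempty classes $V_\ell$, according to which $\ell\in B$ equals $1$. Choose $c$ so that $y\mapsto c\cdot y$ is injective on $V$, and put $c_\ell=\max_{V_\ell}c\cdot y$. The affine function $c\cdot y-\sum_{\ell\in B}c_\ell\ell(y)$ is nonpositive on this face, and it vanishes at exactly one vertex of each class. These $|B|$ vertices are affinely independent and span a face of $P$. Thus $|B|\le D(P)+1$.

Conversely, let $y^0,\dots,y^D$ be the vertices of a simplicial face $F$, where we may assume $D\ge1$. Every face of $P$ is the common zero set of some literals. So for each $i$ there is a literal $\ell_i$ that equals $1$ at $y^i$ and vanishes at the other vertices of $F$. The $\ell_i$, together with all literals vanishing on $F$, block $V$. Any minimal blocking subset contains every $\ell_i$, because no other literal in this collection is positive at $y^i$. □

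**5. Conditions for convexity.** We begin with a condition that requires no assumption on the measure or the constraint.

**Theorem 5.1.** *Suppose that $W$ is convex. Then for every $n$, every $\theta\in\mathbb R^k$, and every minimal blocking set $B$ of $v^\theta(b_n)$,*
$$(|B|-1)\,a_n\le\int_{T_n}\kappa_B\big(v_n^\theta(x)\big)\,d\nu.\tag{5.1}$$

**Proof.** By Lemma 3.2 we may assume that $\mu=\nu$ is scalar and that $\theta=0$. We use induction on $p=|B|$, for all $k$ and all constraints at once. The case $p=1$ is trivial. Let $p\ge2$, write $a=a_n$, and let $s$ be the right-hand side of (5.1). Suppose that $s<(p-1)a$.

*Step 1.* We pass to a normalized constraint. Write $B=\{\ell_1,\dots,\ell_p\}$. Let $\tilde v(x)\subset\{0,1\}^p$ consist of the vectors
$$\Big(\ell_j(y)-\min_{v(x)}\ell_j\Big)_{j\in[p]},$$
where $y$ runs over the minimizers of $\ell_B$ on $v(x)$. Its range $\widetilde W$ is an affine image of a set covered by Lemma 3.2(1), so it is convex.

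Since $B$ is minimal, $\tilde v(b_n)$ is the set of unit vectors $\{e_1,\dots,e_p\}$. Every vector of $\tilde v(x)$ has coordinate sum $\kappa_B(v(x))$. Let $\widetilde Q$ be the set (2.2) for $\tilde v$. Each $q\in\widetilde Q$ is then nonnegative and has coordinate sum $s$.

*Step 2.* We show that some $q\in\widetilde Q$ has all coordinates less than $a$. Choose $q$ to minimize $t=\max_jq_j$, and suppose that $t\ge a$.

By the minimax theorem there is a probability vector $\omega$ with $\omega\cdot q'\ge t$ for all $q'\in\widetilde Q$. Thus $q$ minimizes $\omega\cdot q'$, and $q_j=t$ whenever $\omega_j>0$. For $A=\{j:\omega_j=0\}$ we get
$$0\le q(A)\le s-(p-|A|)a<(|A|-1)a.\tag{5.2}$$
In particular, $2\le|A|<p$.

The literals $y_j$, $j\in A$, form a minimal blocking set of $\tilde v^\omega(b_n)=\{e_j:j\in A\}$. The range of $\tilde v^\omega$ is convex, and $q$ belongs to the set (2.2) for $\tilde v^\omega$. The induction hypothesis gives
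$$(|A|-1)a\le\int_{X_n}\min_{y\in\tilde v^\omega(x)}y(A)\,d\nu\le q(A).$$
This contradicts (5.2).

*Step 3.* We construct a hole that the larger atoms cannot fill. With $q$ from Step 2, put
$$\lambda_j=\frac{a-q_j}{pa-s},\qquad w'=q+a\lambda.$$
Then $\lambda$ is a probability vector. Since $pa-s>a$, every coordinate of $w'$ is less than $a$.

For $i<n$, let $y^i$ be the lexicographically smallest element of $\tilde v(b_i)$. By (3.1), the point $\sum_{i<n}a_iy^i+w'$ lies in $\operatorname{conv}\widetilde W=\widetilde W$. The contribution of $X_n$ to any representation of this point is nonnegative. Hence there are $z^i\in\tilde v(b_i)$ and an index $j$ such that
$$\sum_{i<n}a_i(z^i-y^i)+ae_j\le w'\tag{5.3}$$
coordinatewise.

If $z^i=y^i$ for all $i$, then coordinate $j$ of the left-hand side equals $a$. Otherwise, consider the first coordinate in which some $z^i$ differs from $y^i$. By the choice of the $y^i$, all differences in this coordinate are nonnegative, and one of them equals $1$. Since $a_i\ge a$, this coordinate of the left-hand side is at least $a$. Both cases contradict (5.3). □

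We say that the system (2.1) *aggregates* if
$$\sum_uc_uP_u=\Big\{y\in\big[0,\textstyle\sum_uc_u\big]^k: Cy=\sum_uc_uu\Big\}\tag{5.4}$$
for all $c_u\ge0$. Here $u$ runs over the finitely many values of $u(x)$, and $P_u$ is the corresponding polytope. A system with a constant right-hand side always aggregates.

**Theorem 5.2.** *Let $\mu$ have nonnegative components, and let $v$ be given by a system as in Example 2.2 that aggregates. Then $W$ is convex if and only if*
$$(|B|-1)\,a_n\le\int_{T_n}\min_{v(x)}\ell_B\,d\nu\tag{5.5}$$
*for every $n$ and every minimal blocking set $B$ of $v(b_n)$. If the upper bounds in (5.4) are redundant, it suffices to consider sets $B$ consisting of literals $y_j$.*

**Proof.** Necessity follows from Theorem 5.1 with $\theta=0$, because $\kappa_B(V)\le\min_V\ell_B$.

For sufficiency, let $w\in a_nP(b_n)+Q_n$. Put $w_\ell=w_j$ if $\ell=y_j$, and $w_\ell=a_n+r_n-w_j$ if $\ell=1-y_j$. These numbers are nonnegative. By (5.4), a vertex $y\in v(b_n)$ satisfies $w-a_ny\in Q_n$ exactly when $w_\ell\ge a_n\ell(y)$ for every literal $\ell$.

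If there is no such vertex, then $\{\ell:w_\ell<a_n\}$ blocks $v(b_n)$. A minimal blocking subset $B$ satisfies
$$|B|\,a_n>\sum_{\ell\in B}w_\ell\ge a_n+\int_{T_n}\min_{v(x)}\ell_B\,d\nu,$$
contrary to (5.5). So $a_nv(b_n)+Q_n$ is convex, and Lemma 3.1 applies. If the upper bounds are redundant, the literals $1-y_j$ can be omitted from this argument. □

**Corollary 5.3.** *Let $\mu$ have nonnegative components, and let $P(x)=P$ be constant in Example 2.2. Then $W$ is convex if and only if*
$$D(P)\,a_n\le r_n\quad\text{for every }n.\tag{5.6}$$

**Proof.** For a minimal blocking set, the integrand in (5.5) equals $1$. Now apply Lemma 4.2. □

Total unimodularity was used only to ensure that the vertices are integral. Taking one atom of mass $1$ and a nonatomic part of mass $r$, we see that $V+rP$ is convex exactly when $r\ge D(P)$. Thus Schneider's nonconvexity index [11] of the vertex set $V$ equals the integer $D(P)$.

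**Example 5.4.** The constraint $S_1\cup S_2\subset S_3$ of [3, Example 5.4] takes the form (2.1) after two slack variables are added. Its polytope is a pyramid over a square, so (5.6) reads $2a_n\le r_n$.

Next let $v$ be the set of $N\times N$ permutation matrices. By the Frobenius–König theorem, the minimal blocking sets of entries are the $p\times p'$ submatrices with $p+p'=N+1$. The criterion of Theorem 5.2 becomes
$$\big(\lfloor(N+1)^2/4\rfloor-1\big)\,a_n\le r_n.$$
For a single atom this is the bound of Marcus and Ree [8].

We turn to variable constraints. The first case concerns a common source from which each traveller must take one path. Such unsplittable flows are studied, with an additive error, in [2]. Here we determine when every fractional assignment can be reproduced exactly.

**Corollary 5.5.** *Let $\mu$ have nonnegative components. In an acyclic directed graph with $k$ arcs, let $t(x)$ be a measurably chosen node, different from and reachable from a fixed node $s$. Let $v(x)$ be the set of incidence vectors of paths from $s$ to $t(x)$. Then $W$ is convex if and only if*
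$$(|B|-1)\,a_n\le\nu\{x\in T_n: B\text{ meets every path from }s\text{ to }t(x)\}$$
*for every $n$ and every minimal arc set $B$ that meets all paths from $s$ to $t(b_n)$.*

**Proof.** The flow conservation equations are totally unimodular. Decomposing a nonnegative flow into paths shows that they aggregate, with redundant upper bounds.

It remains to show that the integrand in (5.5) is at most $1$. Take a path to $t(x)$ that meets $B$, and let $e$ be its last arc in $B$. By minimality, some path to $t(b_n)$ meets $B$ only in $e$. Follow the latter path through $e$ and the former afterwards. The result is a path to $t(x)$ with just one arc in $B$. □

The next two families need not aggregate. For them we use a theorem of Edmonds [5]. Consider a nonnegative Minkowski combination of base polytopes of matroids on $[k]$, and let $g$ be the same combination of their rank functions. Then the Minkowski combination equals
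$$\{z: z(J)\le g(J)\text{ for all }J\subset[k],\ z([k])=g([k])\}.\tag{5.7}$$

**Theorem 5.6.** *Let $\mu$ have nonnegative components. Let $v(x)=\{e_j:j\in N(x)\}$, so that $S$ is a partition in which $x$ must belong to a class from $N(x)$. Then $W$ is convex if and only if*
$$(|A|-1)\,a_n\le\nu\{x\in T_n: N(x)\subset N(b_n),\ |N(x)\cap A|\ge2\}\tag{5.8}$$
*for every $n$ and every $A\subset N(b_n)$ with $|A|\ge2$.*

**Proof.** Write $N=N(b_n)$ and $a=a_n$. For necessity, let $\theta_j$ be $0$ outside $N$, $1$ on $A$, and $2$ on $N\setminus A$. With $B=\{y_j:j\in A\}$, the integrand in (5.1) is the indicator of the set in (5.8).

For sufficiency, note that $Q_n$ is the set (5.7) with
$$g(J)=\nu\{x\in T_n:N(x)\cap J\ne\emptyset\}.$$
Let $w\in a\operatorname{conv}v(b_n)+Q_n$. Then $w(J)\le g(J)+a$ for every $J$, and $w(J)\le g(J)$ if $J$ misses $N$. Call $J$ *overloaded* if $w(J)>g(J)$. If some $j\in N$ lies in every overloaded set, then $w-ae_j\in Q_n$, as required.

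Otherwise, choose a minimal family $J_1,\dots,J_p$ of overloaded sets whose intersection misses $N$. Every overloaded set meets $N$, so $p\ge2$. By minimality there are distinct $j_1,\dots,j_p\in N$ such that $j_i$ lies in every set of the family except $J_i$. Put $A=\{j_1,\dots,j_p\}$.

Let $L_t$ be the set of indices lying in at least $t$ of the $J_i$. Since $L_p$ misses $N$,
$$\sum_ig(J_i)<\sum_iw(J_i)=\sum_{t=1}^pw(L_t)\le\sum_{t=1}^pg(L_t)+(p-1)a.\tag{5.9}$$

Each $N(x)$ meets at least as many of the sets $J_i$ as of the sets $L_t$. If $N(x)\subset N$ and $|N(x)\cap A|\ge2$, it meets all $p$ sets $J_i$ and misses $L_p$. Hence $\sum_ig(J_i)-\sum_tg(L_t)$ is at least the right-hand side of (5.8). This contradicts (5.9), and Lemma 3.1 gives the convexity of $W$. □

**Theorem 5.7.** *Let $\mu$ be arbitrary, let $d:X\to\{0,\dots,k\}$ be measurable, and let $v(x)=\{y\in\{0,1\}^k:y([k])=d(x)\}$. Put*
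$$r_{n,t}=\nu\{x\in X_n:f(x)=f(b_n),\ d(x)=t\}+\nu\{x\in X_n:f(x)=-f(b_n),\ d(x)=k-t\}.$$
*Then $W$ is convex if and only if, for every $n$ with $q=d(b_n)\notin\{0,k\}$,*
$$h\,a_n\le\sum_{j=1}^hj\,r_{n,q-1+j}\qquad(1\le h\le k-q),\tag{5.10}$$
$$h\,a_n\le\sum_{j=1}^hj\,r_{n,q+1-j}\qquad(1\le h\le q).\tag{5.11}$$

**Proof.** *Step 1.* We prove necessity. Let $\theta$ be $0$ on the first $q-1$ coordinates, $1$ on the set $A$ of the next $h+1$ coordinates, and $2$ on the rest. Then $B=\{y_j:j\in A\}$ is a minimal blocking set of $v^\theta(b_n)$.

If the vectors of $v_n(x)$ have $q-1+j$ ones, then $\kappa_B(v_n^\theta(x))$ equals $j$ for $1\le j\le h$ and equals $0$ otherwise. Thus (5.1) gives (5.10). Passing to complements gives (5.11).

*Step 2.* We reduce sufficiency to one inequality. Fix $n$ and write $a=a_n$. The cases $q=0$ and $q=k$ are trivial. The set $Q_n$ has the form (5.7), where the value of $g$ on a set of size $s$ is
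$$g(s)=\sum_tr_{n,t}\min(s,t).$$

Let $w\in a\operatorname{conv}v(b_n)+Q_n$. By symmetry we may assume $w_1\ge\dots\ge w_k$. The sequence $\sigma(s)=w_1+\dots+w_s$ is concave, and $\sigma(s)\le g(s)+a\min(s,q)$, with equality at $s=k$.

Following Ryser's rule [10], we assign the atom to the $q$ largest coordinates. Put $z=w-a(e_1+\dots+e_q)$. By Lemma 3.1 it suffices to show that $z\in Q_n$. If $J$ contains $i$ of the first $q$ indices and $l$ of the others, then
$$z(J)\le\sigma(i)-ia+\sigma(q+l)-\sigma(q).$$
This is at most $g(i+l)$ if $l=0$ or $i=q$.

In the remaining cases, put $\alpha=q-i$ and $p=\alpha+l$. Concavity gives $p\,\sigma(q)\ge l\sigma(i)+\alpha\sigma(q+l)$, and therefore
$$p\,z(J)\le\alpha\sigma(i)+l\sigma(q+l)-pia\le\alpha g(i)+l\,g(i+p)+\alpha la.$$
So it suffices to prove that
$$G:=p\,g(i+l)-\alpha g(i)-l\,g(i+p)\ \ge\ \alpha la.$$

*Step 3.* Substituting the formula for $g$, we find
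$$G=\sum_{s=1}^{p-1}r_{n,i+s}\min\{\alpha s,\ l(p-s)\}.$$

If $\alpha\le l$, keep only the terms with $\alpha\le s\le l$, and put $h=l-\alpha+1$. Using (5.10) for $h$ and for $1$,
$$G\ge\alpha\sum_{j=1}^h(\alpha-1+j)\,r_{n,q-1+j}\ge\alpha(\alpha-1)a+\alpha ha=\alpha la.$$

If $\alpha>l$, keep only the terms with $l\le s\le\alpha$, and put $h=\alpha-l+1$. Using (5.11) in the same way,
$$G\ge l\sum_{j=1}^h(l-1+j)\,r_{n,q+1-j}\ge l(l-1)a+lha=\alpha la.$$
Hence $z\in Q_n$ in all cases. □

**Corollary 5.8.** *Let $\mu$ be arbitrary and let $k\ge2$. Put $r_n^\pm=\nu\{x\in X_n:f(x)=\pm f(b_n)\}$. The set of values $(\mu(S_1),\dots,\mu(S_k))$ over all measurable partitions of $X$ is convex if and only if, for every $n$,*
$$(k-2)\,a_n\le r_n^+\qquad\text{and}\qquad(k-1)\,a_n\le r_n^++(k-1)\,r_n^-.$$

**Proof.** Apply Theorem 5.7 with $d\equiv1$. If $k=2$, then $r_{n,1}=r_n^++r_n^-$, and the claim is immediate.

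If $k\ge3$, then $r_{n,1}=r_n^+$ and $r_{n,k-1}=r_n^-$, while the other $r_{n,t}$ vanish. The two displayed inequalities are (5.10) for $h=k-2$ and $h=k-1$. They imply the other instances of (5.10), as well as (5.11). □

We can now also settle connectedness for a constant constraint and a positive scalar measure. Unlike (5.6), the condition does not depend on the constraint.

**Corollary 5.9.** *Let $\mu$ be scalar and positive, and let $v\equiv V$ with $|V|\ge2$. Then $W$ is connected if and only if $a_n\le r_n$ for every $n$.*

**Proof.** By Corollary 5.8 with $k=2$, the condition says that the range of $\mu$ is an interval. A coordinate that is nonconstant on $V$ maps $W$ onto this range, which proves necessity.

Conversely, assume the condition. The restriction of $\mu$ to each $X_n$ then has range $[0,r_n]$, where $r_0=\mu(X)$. Fix $N$, and for $n\le N$ put
$$Y_n=\sum_{n<i\le N}a_iV+r_N\operatorname{conv}V.$$
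For $y,y'\in V$, the set $Y_n$ contains the segment from $r_ny$ to $r_ny'$. Since $a_n\le r_n$, the sets $a_ny+Y_n$ and $a_ny'+Y_n$ intersect. So $Y_{n-1}=a_nV+Y_n$ is connected whenever $Y_n$ is.

As $Y_N$ is convex, $Y_0=W^{(N)}$ is connected. By (3.1), $W$ is a decreasing intersection of compact connected sets, and is therefore connected. □

For example, take a purely atomic positive measure with $a_n=t^n$, where $0<t<1$, and a constant totally unimodular system whose polytope $P$ is not a point. Then $W$ is connected exactly when $t\ge1/2$, and convex exactly when $t\ge D(P)/(D(P)+1)$.

In Theorems 5.2, 5.6, and 5.7 the necessary condition (5.1) is also sufficient. We do not know whether this holds for every totally unimodular system with a variable right-hand side.
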